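# The Computational Price of Ranking Experts in Mobility Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking experts choose the next base station from a preference list attached to the current one. The known method for learning them enumerates all $(N!)^N$ experts on $N$ stations. We ask how much energy is lost when less computation is allowed, under bandit feedback, handover costs and arbitrary oblivious on/off activity. Against experts with short lists, we give an algorithm that runs in time $2^{N^\gamma}$ and is within a factor $N^{1-\gamma+o(1)}$ of the best expert, for every fixed $0<\gamma<1$. We prove that this whole trade-off is optimal if learning parity with noise (LPN) in dimension $n$ needs time $2^{n^{1-o(1)}}$. For unrestricted ranking experts we determine both endpoints. Under the same assumption, sublinear regret takes time $2^{N^{2\pm o(1)}}$, so enumeration is essentially optimal. If LPN is merely superpolynomially hard, the best polynomial-time ratio is $N^{1-o(1)}$, even against one priority list that hands over only when forced. A threshold rule that learns nothing attains this ratio.

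## I. Introduction

A user equipment (UE) in a dense network can be served by many small base stations (SBS). Their energy costs drift, their owners switch them on and off, and each handover consumes energy. No fixed SBS is a useful benchmark in this setting. Shen, Tekin and van der Schaar [1] therefore introduced *ranking experts* that depend on the previous action, extending the rankings of [2]. Their Ranking Expert (RE) algorithm maintains $(N!)^N$ weights. Their cheaper contextual algorithm (CRE) controls a different, one-step regret, and they leave further reductions in complexity open.

We study the corresponding approximation question: *how close to the best ranking expert can a UE come with a given amount of computation?*

Without handover costs, sublinear regret against memoryless rankings is as hard as learning DNF formulas [3]. The closest work to ours is that of Emamjomeh-Zadeh *et al.* [4], who obtain ratio $N$ against those rankings in polynomial time, with better ratios for special losses. They have no matching lower bound.

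Policies with memory are automata, which are cryptographically hard to learn [5]. Parity problems also underlie hardness results for adversarial Markov decision processes [6]. Sharan *et al.* [7] relate prediction accuracy to resources for hidden Markov models with $N$ states, where windows of length $O(\log N)$ give constant accuracy. The obstacles found for stateful policies in [8], and for switching costs in [9], [10], are statistical. To our knowledge, no earlier work determines an optimal time-bounded ratio against ranking experts. Table I summarizes the comparison.

**Table I. Comparison with existing results.**

| | [1] | [3], [4] | This work |
|---|---|---|---|
| Ranking depends on previous action | Yes | No | Yes |
| Handover cost | Yes | No | Yes |
| Polynomial-time ratio | Not studied | $N$ | $6N$ |
| Ratio conditionally excluded | Not studied | $1$ | $N^{1-\varepsilon}$ |
| Time versus ratio | Not studied | Not determined | Tight for short lists |

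Our contributions are as follows.

- We propose the Scout-and-Follow (SAF) algorithm. Against experts that use the first $r$ entries of their lists, it has ratio $\tilde O(N/k)$ in time $N^{O(rk)}$, for any $k\le N$. This result is unconditional.
- We prove a matching lower bound from LPN, already for $r=7$.
- We show that a threshold handover rule is essentially optimal in polynomial time, even against a single priority list.
- We show that sublinear regret against all ranking experts takes time $2^{N^{2\pm o(1)}}$ under the stronger LPN assumption.

Section II gives the model, Section III the algorithms, and Section IV the lower bounds. Section V concludes. Proofs are in the appendices.

## II. System Model

### A. Network and Energy Model

The SBS set is $[N]=\{1,\dots,N\}$ with $N\ge2$, and $\log$ has base 2. An *instance* is an arbitrary sequence, fixed in advance, of nonempty active sets $\mathcal N_t\subseteq[N]$ and service energies $E_t(a)\in[0,1]$, for $t\le T$. In slot $t$ the UE sees $\mathcal N_t$, selects $a_t\in\mathcal N_t$, and observes only $E_t(a_t)$. With $a_0=1$, its total energy is

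$$C=\sum_{t=1}^T\big(E_t(a_t)+\mathbb 1\{a_t\ne a_{t-1}\}\big).$$

Other fixed positive handover costs change only constants. The model includes the i.i.d. activity model of [1]. It excludes the adaptive adversary of [1, Theorem 3].

### B. Ranking Experts

**Definition 1.** A *ranking expert* $e$ has an ordering $\sigma_{e,b}$ of $[N]$ for each SBS $b$. It starts at $a_0^e=1$, and $a^e_t$ is the first active SBS in $\sigma_{e,a^e_{t-1}}$. Its total energy is $C(e)$.

- It has *depth $r$* on an instance if its choice is always among the first $r$ entries of the ordering consulted.
- It is a *priority rule* if each $\sigma_{e,b}$ is $b$ followed by the other SBSs in one common order.

Depth $r$ models neighbor lists of length $r$, whose contents the UE does not know. Every expert has depth $N$. A priority rule keeps its SBS until that SBS is turned off.

### C. Performance Measure and Hardness Assumptions

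**Definition 2.** An algorithm is *$(\alpha,\beta)$-competitive* at horizon $T$ against a class of experts if

$$\mathbb E[C]\le\alpha\,C(e)+\beta T$$

for every instance of length $T$ and every $e$ in the class. We call $\alpha\ge1$ its *ratio*. Its *work* $W\ge T$ is its worst-case total running time.

The algorithm need not follow any expert. We ignore the routine rounding of real numbers.

An LPN sample with secret $s\in\{0,1\}^n$ is $(u,\langle u,s\rangle\oplus\xi)$, where $u$ is uniform and $\xi$ is an independent Bernoulli$(1/8)$ bit. Let $\mathrm{LPN}(n)$ be the least time in which a nonuniform randomized algorithm distinguishes such samples, for uniform $s$, from uniform samples with advantage $1/5$. We use two assumptions:

- **(A1)** $\mathrm{LPN}(n)=n^{\omega(1)}$.
- **(A2)** $\mathrm{LPN}(n)\ge2^{n^{1-o(1)}}$.

The fastest algorithm we know of takes time $2^{O(n/\log n)}$ [12].

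## III. SAF: Trading Computation for Energy

### A. Two Reference Algorithms

The *threshold rule* visits the SBSs in cyclic order. A visit ends when the SBS is found to be off, or when the service energy of the visit reaches 1. This resembles the 3GPP rules examined in [1], and its analysis is the traversal argument of [11].

**Proposition 1.** *The threshold rule satisfies $C\le6N\,C(e)+3N$ for every expert $e$.*

At the other extreme, exponential weighting can be combined with one probe per batch, as in [13].

**Proposition 2.** *There is an algorithm with time $2^{O(N^2\log N)}$ per slot and $\mathbb E[C]\le\min_eC(e)+O(N(\log N)^{1/3}T^{2/3})$.*

*Proof.* See Appendix A for both propositions. ∎

We use Proposition 2 in place of the $\sqrt T$ bound stated in [1, Theorem 4]. With a positive handover cost and all SBSs on, that bound conflicts with the $\tilde\Omega(T^{2/3})$ lower bound of [9].

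### B. The SAF Algorithm

While an expert spends at most $k$ units of energy, it consults at most $k+1$ lists. SAF simulates virtual users, called *scouts*, that learn such short stretches of behavior. The UE then decides which scout to follow.

For a large absolute constant $c_0$, set

$$J=\lceil c_0\log(N/\beta)\rceil,\quad L=2^J,\quad m=NJ,\quad K=Jm,\quad \epsilon=\beta/12 .$$

Time is divided into *frames* of $L$ slots. For $0\le j\le J$, each frame is divided into *level-$j$ blocks* of $2^j$ slots. There are $K$ scouts, indexed by $(j,i)\in[J]\times[m]$.

**Plans.** A *plan* $\phi$ specifies an SBS $b_0$, and a list $\lambda_q\in[N]^r$ for each history $(b_0,\lambda_0,\dots,b_q)$ with $q\le k$. Its *run* on a block starts from $b_0$ with list $\lambda_0$. In each slot it selects the first active entry of its current list $\lambda_q$. If this entry differs from $b_q$, it becomes $b_{q+1}$ and the plan supplies $\lambda_{q+1}$.

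The run *aborts* if no entry is active or if a $(k+1)$-st move is needed. It then uses the lowest-numbered active SBS in each remaining slot of the block.

**Records.** A *record* is a sequence $\omega=(b_0,\lambda_0,\dots,b_q,\lambda_q)$ with $q\le k$. There are $D\le2N^{(r+1)(k+1)}$ records, and every run that does not abort produces one.

Let $\chi^\phi_\omega=1$ if the start and all the lists of $\omega$ are those prescribed by $\phi$, and $\chi^\phi_\omega=0$ otherwise. This is the sequence-form representation [15]. A record $\omega$ *fits* a block if it is produced there by some plan with $\chi_\omega^\phi=1$. In that case every such plan produces it, along the same path.

**Tests.** Each slot receives an independent uniform label in $[m]$. A run *passes test $i$* if it does not abort and its service energy on the slots labelled $i$ is at most $J$. Scout $(j,i)$ *succeeds* on a level-$j$ block if its run passes test $i$.

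The *gain vector* $G\in[0,L]^D$ of scout $(j,i)$ in a frame is defined as follows. The coordinate $G_\omega$ counts the level-$j$ blocks of the frame on which scouts $(j,1),\dots,(j,i-1)$ all fail, while $\omega$ fits and its path passes test $i$. Rewarding a learner only when its predecessors fail is the online greedy method of Streeter and Golovin [14].

> **Algorithm 1: SAF.** In each complete frame:
>
> 1. Each scout chooses a plan by Follow the Perturbed Leader (FPL) [16] over the vectors $\chi^\phi$, using its earlier gain estimates. It simulates this plan afresh on each block of its level.
> 2. With probability $\epsilon$, *explore*. Draw a scout $(j,i)$ and a record $\omega$ uniformly, and simulate a plan with $\chi^\phi_\omega=1$ on each level-$j$ block. In slots labelled $i$, connect to the SBS of that plan. In slots labelled $i'<i$, connect to the SBS of scout $(j,i')$. This reveals $G_\omega$. Give scout $(j,i)$ the estimate $\hat G_\omega=KDG_\omega/\epsilon$.
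> 3. If not exploring, serve the frame with the follower described below.
>
> All other estimates are zero. In all unspecified slots, use any active SBS.

**The follower.** A scout's *cost* in a slot is the service energy of its SBS, plus 1 if that SBS differs from its previous one. The follower treats the non-exploration frames as one sequence and divides it into *sojourns*.

For sojourn $q$ it draws a scout $i_q\sim p_q$, with $p_1$ uniform. It follows that scout until the scout's cost in the sojourn reaches 1, or $L$ slots pass, or the sequence ends. If the sojourn lasts $d_q$ slots, it sets

$$\hat\psi_q(i)=\frac{\mathbb 1\{i=i_q\}}{p_q(i)}\Big(1-\frac{\log d_q}{J}\Big),\qquad
p_{q+1}(i)=(1-\kappa)\frac{p_q(i)\exp(-\eta\hat\psi_q(i))}{\sum_{a}p_q(a)\exp(-\eta\hat\psi_q(a))}+\frac\kappa K,$$

where $\eta=1/(2JK)$ and $\kappa=\eta/(8J)$. This is the fixed-share bandit update [17], [18], with the logarithm of the sojourn length as the reward. Each sojourn costs a constant, so the follower saves energy by making sojourns long.

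### C. Finite-Time Performance Analysis

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $r,k\in[N]$, $0<\beta\le1/2$ and $T\ge(N^{rk}/\beta)^c$. Then SAF is $(\alpha,\beta)$-competitive against experts of depth $r$, with*

$$\alpha=c\,\frac Nk\,\log^6\frac N\beta ,$$

*and uses time at most $(N^{rk}/\beta)^c$ per slot.*

*Proof.* See Appendix B. ∎

The threshold rule pays for a search through $N$ stations whenever the expert spends one unit. SAF pays for such a search about once per $k$ units.

## IV. Computational Limits

The three theorems below are unconditional reductions. As in [5], the benchmark acts as a decryption device. Throughout, $c_1>0$ is a small absolute constant.

### A. Short Neighbor Lists

**Theorem 2.** *Suppose an algorithm with work $W$ is $(\alpha,1/64)$-competitive against experts of depth 7 at a horizon $T\ge N$. If $1\le\alpha\le c_1N/(n\log^3N)$, then $\mathrm{LPN}(n)\le(NW)^{O(1)}$.*

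*Proof.* See Appendix C. ∎

The on/off pattern carries the name of the only cheap SBS, encrypted with LPN and a repetition code, in the manner of [19]. The expert decrypts it with $\tilde O(n)$ handovers, while the UE has to search.

A direct decoder would store its position in the key separately from the name. This would divide the number of possible names by $n$ and give only about $N/n^2$. Our decoder borrows bits of the partly decoded name as its position counter and then restores them. Reusing occupied memory in this way is the idea of catalytic computation [20].

### B. A Single Priority List

**Theorem 3.** *Suppose an algorithm with work $W$ is $(\alpha,1/N)$-competitive against priority rules at a horizon $T\ge2N$. If $1\le\alpha\le c_1N/(n^2\log^5N)$, then $\mathrm{LPN}(n)\le(NW)^{O(1)}$.*

*Proof.* See Appendix D. ∎

Thus the hardness does not require a separate list for each SBS. Staying put until forced to leave already gives the expert enough memory.

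### C. Sublinear Regret

**Theorem 4.** *Let $N\ge7$. Suppose an algorithm with work $W$ is $(1,1/(2N^2))$-competitive against all ranking experts at a horizon $T\ge N^2$. Then $\mathrm{LPN}(\lfloor(N-3)/4\rfloor^2)\le(NW)^{O(1)}$. This holds even if service is free and at most two SBSs are active at a time.*

*Proof.* See Appendix E. ∎

The reduction follows the familiar parity pattern [6], [7]. Its point is that $N$ stations hold a key of $\Omega(N^2)$ bits.

### D. The Resulting Trade-off

**Corollary 1.** *Fix $\beta=N^{-3}$, and let the algorithm choose any horizon $T\ge N^2$.*

1. *Under (A1), polynomial work achieves ratio $6N$ but not $N^{1-\varepsilon}$, for any fixed $\varepsilon>0$. This holds against all ranking experts, against depth 7, and against priority rules.*
2. *Under (A2), for fixed $0<\gamma<1$ and $7\le r\le N^{o(1)}$, the best ratio against depth $r$ with work $2^{N^\gamma}$ is $N^{1-\gamma\pm o(1)}$.*
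3. *Under (A2), the least work that achieves ratio 1 against all ranking experts is $2^{N^{2\pm o(1)}}$.*

*Proof.* For part 1, use Proposition 1 with $T=3N^4$, and Theorems 2 and 3 with $n=\lceil N^{\varepsilon/3}\rceil$. For part 2, use Theorem 1 with $k$ a small constant times $N^\gamma/(r\log N)$, and Theorem 2 with $n=\lceil N^{\gamma+\delta}\rceil$ for arbitrarily small fixed $\delta>0$. Part 3 follows from Proposition 2 and Theorem 4. ∎

Two remarks follow. First, under (A2), no algorithm with the $2^{O(N\log N)}$ per-slot complexity of CRE has regret $\mathrm{poly}(N)\,T^{1-\delta}$ against all ranking experts in our model.

Second, the hardness in parts 1 and 2 comes from bandit feedback. If all service energies are revealed, the randomized phase algorithm of [11] has ratio $O(\log N)$ in polynomial time. With bandit feedback, under (A2), that ratio requires work $2^{N^{1-o(1)}}$.

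## V. Conclusions

Against ranking experts with short lists, the best ratio multiplied by the logarithm of the running time is $N^{1\pm o(1)}$ under (A2). Against unrestricted experts, a threshold rule and exhaustive enumeration are essentially optimal at the two ends.

Two questions remain. For unrestricted depth and ratio $N^{1-\gamma}$, our bounds place the work only between $2^{N^{\gamma-o(1)}}$ and $2^{N^{1+\gamma+o(1)}}$. Also, our lower bounds use the expert's memory of its serving SBS, so they do not settle the memoryless problem of [4].

## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1.* A visit costs at most 3. Group the completed visits into cycles of $N$, which leaves at most $N$ visits over. Associate with each visit the slots in which it serves the UE or finds its SBS off. The slots of a cycle form an interval. Each slot belongs to at most $N$ consecutive visits, and hence to at most two cycles.

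During a cycle's interval, every SBS is either off at some time or has total service energy at least 1. The expert therefore pays at least 1 in that interval, whether it moves or stays. So there are at most $2C(e)$ cycles, and $C\le3N(2C(e)+1)$. ∎

*Proposition 2.* Every expert can be simulated from the active sets. In each batch of $\Delta$ slots, follow an expert drawn by exponential weighting with rate $\zeta$. In one uniform slot $t$ of the batch, use a uniform $a\in\mathcal N_t$ instead. Then

$$|\mathcal N_t|\,E_t(a)\,\mathbb 1\{a^e_t=a\}+\mathbb 1\{a^e_t\ne a^e_{t-1}\}$$

is a nonnegative unbiased estimate of the average cost of $e$ in the batch. Its second moment is at most $4N$. Joining the expert and probing add at most 4 per batch.

The standard second-order bound for exponential weighting gives regret at most

$$\Delta N^2(\ln N)/\zeta+2\zeta NT+4T/\Delta+2\Delta .$$

Optimize $\zeta$ and take $\Delta=\lceil(T/(N^3\log N))^{1/3}\rceil$. For $T<N^3\log N$ the claim is trivial. ∎

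## Appendix B: Proof of Theorem 1

We use the following case of [16, Theorem 1.1].

**Fact.** *Let the decisions lie in $\{0,1\}^D$. For any fixed sequence of at most $T$ gain vectors of $\ell_1$-norm at most $A$, where $A\ge1$, FPL with parameter $1/(A\sqrt T)$ has expected regret at most $2DA\sqrt T$. It performs one linear maximization per round.*

To maximize $\langle\chi^\phi,w\rangle$, compute $V(\omega)=w_\omega+\sum_b\max_\lambda V(\omega,b,\lambda)$ backward, omitting the sum for records with $k$ moves. The optimum is $\max_{b,\lambda}V(b,\lambda)$. This takes time polynomial in $D$, which gives the stated running time.

The last incomplete frame costs at most $2L$, and we disregard it until Step 4. Fix an expert $e$ of depth $r$. Put $A=KDL/\epsilon$ and $\rho=2DA\sqrt T$.

**Step 1: each scout has small regret.** By induction on $i$, the estimates of scout $(j,i)$ depend only on the labels, the exploration draws, and the perturbations of scouts $(j,i')$ with $i'<i$. They are independent of its own perturbations, so the Fact applies conditionally on them.

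The exploration draw of a frame is independent of that frame's plans and labels. Given these, $\hat G$ has mean $G$. Hence, if $\phi_f$ is the scout's plan in frame $f$, every fixed plan $\phi$ satisfies

$$\mathbb E\sum_f\langle\chi^{\phi_f},G_f\rangle\ \ge\ \mathbb E\sum_f\langle\chi^{\phi},G_f\rangle-\rho. \tag{1}$$

A run produces at most one record. Therefore $\langle\chi^\phi,G_f\rangle$ is exactly the number of level-$j$ blocks in frame $f$ on which the earlier scouts fail and $\phi$ passes test $i$.

**Step 2: the scouts cover time by few pieces.** Fix a level $j\ge1$. Call a block *light* if $e$ pays at most $k$ in it. At most $C(e)/k$ blocks of this level are not light.

Let $\phi_b$ be the plan that starts at $b$ and uses the first $r$ entries of $\sigma_{e,b_q}$ as $\lambda_q$. On a light block, one of $\phi_1,\dots,\phi_N$ follows $e$ without aborting. Its service energy $Y$ on label $i$ is a sum of independent $[0,1]$ variables, with $\mathbb EY\le k/m\le1$. Since $2^x\le1+x$ on $[0,1]$, we have $\mathbb E2^Y\le3$. Thus $\Pr(Y>J)\le3/L$.

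Let $U_i$ be the expected number of level-$j$ blocks on which the first $i$ scouts all fail. The left side of (1) equals $U_{i-1}-U_i$. Averaging (1) over $\phi_1,\dots,\phi_N$ gives

$$U_{i-1}-U_i\ \ge\ \frac{U_{i-1}-\bar U}{N},\qquad \bar U:=\frac{C(e)}k+\frac{3T}L+N\rho .$$

It follows that $U_m\le\bar U+(1-1/N)^mT\le\bar U+T/L$.

Next we show that a successful scout is usually cheap. A scout's path in a frame is independent of that frame's labels. Suppose its service energy in a block exceeds $4mJ$. Then its tested energy $Y$ has mean above $4J$. Since $2^{-x}\le1-x/2$ on $[0,1]$,

$$\Pr(Y\le J)\le2^J\exp(-2J)\le1/L .$$

A run that does not abort contributes at most $k+1$ handovers, counting the first slot of the block. Call a block *covered* if some scout has cost at most $B:=4mJ+k+1$ in it. The expected number of uncovered level-$j$ blocks is at most $U_m+mT/L$. All level-0 blocks are covered.

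Starting from the frames, halve uncovered blocks repeatedly. This partitions time into $P$ covered blocks, which we call *pieces*. Each halving adds one piece, so

$$\mathbb EP\le\frac TL+J\Big(\frac{C(e)}k+N\rho+\frac{(m+4)T}L\Big). \tag{2}$$

**Step 3: the follower pays $O(NJ^5)$ per piece.** The scouts do not depend on the follower. Condition on all randomness except the follower's. Scout costs and pieces are then fixed. Assign a covering scout to each piece.

Let $Q$ be the number of sojourns. Let $d_q(i)\in[1,L]$ be the length sojourn $q$ would have with scout $i$, and put $\psi_q(i)=1-(\log d_q(i))/J$. Let $i_q^*$ be the scout assigned to the piece in which sojourn $q$ starts.

The update rule, together with $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, gives

$$\ln\frac{p_{q+1}(i_q^*)}{p_q(i_q^*)}\ \ge\ \eta\big(\psi_q(i_q)-\hat\psi_q(i_q^*)\big)-\frac{\eta^2}2\sum_ip_q(i)\hat\psi_q(i)^2-2\kappa .$$

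Within a piece, the left side telescopes to at most $\ln(K/\kappa)$. The event $\{q\le Q\}$, the vector $\psi_q$ and the scout $i_q^*$ are all determined before $i_q$ is drawn. Taking expectations and using $\eta K/2+2\kappa/\eta=1/(2J)$, we obtain

$$\frac1J\,\mathbb E\sum_{q\le Q}\log\frac{d_q(i_q^*)}{d_q}\ \le\ \frac{P\ln(K/\kappa)}\eta+\frac{\mathbb EQ}{2J}. \tag{3}$$

To bound the left side from below, cut each piece into *segments*. End a segment as soon as the covering scout's cost in it reaches 1. A piece has at most $B+1$ segments.

Suppose $v$ sojourns start in a segment, with lengths $d_1,\dots,d_v$. Let $d_1^*,\dots,d_v^*$ be the corresponding lengths for the covering scout. The first $v-1$ sojourns lie inside the segment, and a sojourn with the covering scout would last at least to the segment's end. Therefore

$$d_u^*\ge d_u+d_{u+1}\ge2\sqrt{d_ud_{u+1}}\quad(u\le v-2),\qquad d_{v-1}^*\ge d_{v-1},\qquad d^*_v\ge d_v/L .$$

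For $v\ge3$, these inequalities telescope to

$$\sum_{u\le v}\log\frac{d_u^*}{d_u}\ \ge\ v-2+\frac12\log\frac{d_{v-1}}{d_1}-J\ \ge\ v-4J .$$

For $v\le2$ the sum is at least $-J\ge v-4J$ as well. So the left side of (3) is at least $\mathbb EQ/J-4(B+1)P$. Rearranging,

$$\mathbb EQ\le\big(8J(B+1)+4J^2K\ln(K/\kappa)\big)P=O(NJ^5)\,P. \tag{4}$$

**Step 4: total energy.** A sojourn costs at most 4, including the handover that starts it. An exploration frame costs at most $3L$, including the handover that resumes an interrupted sojourn. By (2) and (4),

$$\mathbb E[C]\le O\Big(\frac{NJ^6}k\Big)C(e)+O(N^2J^6\rho)+O\Big(\frac{N^2J^7}{2^J}\Big)T+3\epsilon T+2L .$$

The fourth term equals $\beta T/4$. The third is at most $\beta T/4$ when $c_0$ is large enough. Since $\rho\le(N^{rk}/\beta)^{O(1)}\sqrt T$, the second and fifth are each at most $\beta T/4$ when $c$ is large enough. ∎

## Appendix C: Proof of Theorem 2

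A *steering scheme* with parameters $(n,M,\ell,H)$ consists of $M$ target SBSs $\tau_y$, an expert $e_s$ for each secret $s\in\{0,1\}^n$, and an encoder running in time polynomial in $N$. The encoder maps a name $y$ and fresh samples to $\ell$ active sets. The first set is $\{1\}$ and the last is the set of targets. We require three properties.

1. With uniform samples, the distribution of the active sets does not depend on $y$.
2. With LPN samples of secret $s$, the expert $e_s$ makes at most $H$ handovers, and ends at $\tau_y$ with probability at least $1-1/M$.
3. Once at a target, $e_s$ stays there while exactly the targets are active.

**Lemma 1.** *Given such a scheme, let $M\ge4$, $T\ge\ell+M$, $\alpha\le M/(16(H+1))$ and $\beta\le M/(32(\ell+M))$. If an algorithm with work $W$ is $(\alpha,\beta)$-competitive against the experts $e_s$ on the instances built below, then $\mathrm{LPN}(n)\le(NW)^{O(1)}$.*

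*Proof.* Build $\Gamma=\lfloor T/(\ell+M)\rfloor$ rounds. In each round, draw a uniform $y$ and present its encoding with zero service energy. Then keep exactly the targets active for $M$ slots, with energy 0 at $\tau_y$ and 1 elsewhere. Fill the leftover slots with the targets at zero energy. The instance does not depend on the algorithm's actions.

Let $X\in[0,1]$ be the algorithm's total service energy divided by $\Gamma M$.

With uniform samples, $y$ is independent of everything seen before the $M$ search slots. All feedback in those slots equals 1 until $\tau_y$ is found. So $\tau_y$ is found within $i$ slots with probability at most $i/M$. Hence $\mathbb EX\ge(M-1)/(2M)\ge3/8$.

With LPN samples, $\mathbb EC(e_s)\le\Gamma(H+1)$. Since $T\le2\Gamma(\ell+M)$,

$$\mathbb EX\le\frac{\alpha(H+1)}M+\frac{2\beta(\ell+M)}M\le\frac18 .$$

Answering "uniform" with probability $X$ therefore has advantage at least $1/4$. ∎

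**A decoding machine.** We may assume $n$ is a power of two, by padding $s$ with zeros and each $u$ with fresh uniform bits. Index coordinates by $\mathbb Z_n$. Let $M=2^\mu\ge n$ and $R=5\mu$. The machine has states

$$z=(x,p,w)\in Z:=\{0,1\}^\mu\times\{0,1\}\times\{0,\dots,R\},$$

and starts in the zero state. Let $j(x)\in\mathbb Z_n$ be the number written in the first $\log n$ bits of $x$. There are five instructions, with $b\in\{0,1\}$.

- $\mathrm{READ}_b$ replaces $p$ by $p\oplus b\,s_{j(x)}$, and then increments the first $\log n$ bits of $x$ modulo $n$.
- $\mathrm{VOTE}_b$ replaces $w$ by $\min\{R,\,w+(p\oplus b)\}$, and then sets $p=0$.
- $\mathrm{SHIFT}$ deletes the first bit of $x$, appends $\mathbb 1\{w>R/2\}$, and then sets $w=0$.

To encode $y\in\{0,1\}^\mu$, do the following for $i=1,\dots,\mu$. Let $j_0=j(0^{\mu-i+1}y_1\cdots y_{i-1})$. For each of $R$ fresh samples $(u,v)$, issue

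$$\mathrm{READ}_{u_{j_0}},\ \mathrm{READ}_{u_{j_0+1}},\ \dots,\ \mathrm{READ}_{u_{j_0+n-1}},\ \mathrm{VOTE}_{v\oplus y_i}.$$

Then issue SHIFT. In total there are $I=\mu(R(n+1)+1)=O(n\mu^2)$ instructions.

With uniform samples, all instruction subscripts are independent uniform bits, whatever $y$ is. This gives property 1.

With LPN samples, suppose the first $i-1$ bits were decoded correctly, so that $j(x)=j_0$. Each group of $n$ reads restores $x$ and leaves $p=\langle u,s\rangle$. Each vote therefore adds $y_i\oplus\xi$ to $w$. By Hoeffding's inequality, bit $i$ is wrong with probability at most $\exp(-9R/32)\le4^{-\mu}$. Thus the machine ends with $x=y$ except with probability at most $\mu4^{-\mu}\le1/M$.

**Realization by an expert.** Let SBS 1 carry the zero state. Create $M$ targets, and an SBS $(\iota,z)$ carrying state $z$ for each instruction $\iota$ and each $z\in Z$. This uses $1+M+5|Z|\le62\mu M$ stations. Any others stay off.

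The encoder presents $\{1\}$, then the set $\{\iota\}\times Z$ for each instruction $\iota$ issued, and finally the targets.

At an SBS carrying $z=(x,p,w)$, the list of $e_s$ begins with SBS 1, the five stations $(\iota,\iota(z))$, and $\tau_x$. Every active set used contains exactly one of these seven. At a target, the list begins with that target and SBS 1. So $e_s$ has depth 7, simulates the machine, and satisfies properties 2 and 3 with $H=\ell=I+2$.

Take the largest $\mu$ with $62\mu2^\mu\le N$. Then $M=\Theta(N/\log N)$ and $H=O(n\log^2N)$. For small $c_1$, the hypothesis gives $1\le\alpha\le M/(16(H+1))$. In particular $n\le\ell\le M$, so $\beta=1/64$ and $T\ge N$ are admissible in Lemma 1. ∎

## Appendix D: Proof of Theorem 3

We realize the same machine by a priority rule. Use the following layers of SBSs, listed in increasing priority:

$$X_0,\ Y_1,\ X_1,\ \dots,\ Y_I,\ X_I,\ \text{targets}.$$

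Here $X_0=\{1\}$ carries the zero state, each other $X_i$ is a copy of $Z$, and each $Y_i$ is a copy of $Z\times\{0,1\}$. Within a layer, priority increases along a fixed public order of the states, or of the targets. The only secret part is that in $Y_i$, for $z=(x,p,w)$, station $(z,s_{j(x)})$ outranks $(z,1-s_{j(x)})$.

The encoder starts with active set $\{1\}$. It executes instruction $i$ in two sweeps, using one slot per step.

1. For each $z$ in increasing order, turn on $(z,0)$ and $(z,1)$ in $Y_i$. In the same slot, turn off the copy of $z$ in $X_{i-1}$, if there is one.
2. For each $z'$ in increasing order, turn on $z'$ in $X_i$. In the same slot, turn off every $(z,b)\in Y_i$ such that the instruction maps $z$ to $z'$ when $b$ is used in place of $s_{j(x)}$.

Finally, turn on the targets $\tau_x$ one at a time in increasing order, each time turning off the states in $X_I$ whose first component is $x$. None of these steps uses $s$.

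Whenever the rule's SBS is turned off, the stations turned on in that slot outrank all other active stations. So the rule moves from $z$ to $(z,s_{j(x)})$, and then to the correct next state. This is a steering scheme with $H=2I+2$. Every slot turns on a new station, so $\ell\le N$.

The scheme uses $1+3I|Z|+M=O(nM\mu^3)$ stations. The largest $M$ that fits is $\Omega(N/(n\log^3N))$, and $H=O(n\log^2N)$. For small $c_1$, the hypothesis gives $1\le\alpha\le M/(16(H+1))$. Hence $M\ge\max\{n,64\}$, and $1/N\le M/(32(\ell+M))$. Lemma 1 applies. ∎

## Appendix E: Proof of Theorem 4

Let $q=\lfloor(N-3)/4\rfloor$ and $n=q^2$, and index the secret by $[q]^2$. Use SBS 1, a pair $\{\tau_0,\tau_1\}$, and pairs $A_i=\{A_{i,0},A_{i,1}\}$ and $B_j=\{B_{j,0},B_{j,1}\}$ for $i,j\in[q]$. Each member of a pair carries its last subscript as a bit, and SBS 1 carries 0.

At an SBS carrying $p$, the expert $e_s$ prefers the member of each pair that carries $p$. The one exception is that at $A_{i,p}$ it prefers $B_{j,\,p\oplus s_{ij}}$ within $B_j$, for every $j$.

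A sample $(u,v)$ produces one round of $\ell=2n+3\le N^2/8$ slots.

1. Present $\{1\}$, repeated as often as needed to reach length $\ell$.
2. For each $(i,j)$ with $u_{ij}=1$, present $A_i$ and then $B_j$.
3. Present $\{\tau_0,\tau_1\}$, and then $\{\tau_v\}$.

Use $\Gamma=\lfloor T/\ell\rfloor$ rounds, and fill the remaining slots with $\{1\}$. All service energies are zero.

Except on entering the last slot of a round, consecutive active sets are disjoint or are the same singleton. All policies therefore pay the same outside the last slots. Let $X$ be the fraction of rounds in which the algorithm hands over in the last slot.

With uniform samples, $\mathbb EX=1/2$. With LPN samples, $e_s$ reaches $\tau_{\langle u,s\rangle}$ and hands over in the last slot with probability $1/8$. Competitiveness and $T\le2\Gamma\ell$ give

$$\mathbb EX\le\frac18+\frac{T}{2N^2\Gamma}\le\frac14 .$$

Answering "uniform" with probability $X$ has advantage at least $1/4$. ∎

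## References

[1] C. Shen, C. Tekin, and M. van der Schaar, "A non-stochastic learning approach to energy efficient mobility management," arXiv:1608.07891, 2016.

[2] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, 2010.

[3] V. Kanade and T. Steinke, "Learning hurdles for sleeping experts," *ACM Trans. Comput. Theory*, 2014.

[4] E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, and D. Kempe, "Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds," *ALT*, 2021.

[5] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *J. ACM*, 1994.

[6] Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, and C. Szepesvári, "Online learning in Markov decision processes with adversarially chosen transition probability distributions," *NIPS*, 2013.

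[7] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," *STOC*, 2018.

[8] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *FOCS*, 2014.

[9] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," *STOC*, 2014.

[10] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," arXiv:2611.29438, 2026.

[11] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, 1992.

[12] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, 2003.

[13] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," *STOC*, 2004.

[14] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," *NIPS*, 2008.

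[15] B. von Stengel, "Efficient computation of behavior strategies," *Games Econ. Behav.*, 1996.

[16] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[18] M. Herbster and M. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[19] H. Gilbert, M. Robshaw, and Y. Seurin, "How to encrypt with the LPN problem," *ICALP*, 2008.

[20] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: Catalytic space," *STOC*, 2014.
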